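\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\HH{\mathcal{H}}
\def\GG{\mathcal{G}}
\def\KK{\mathcal{K}}
\def\EE{\mathbb{E}}

\begin{document}

\title{\bf The Chamberlin--Courant rule on median graphs: an ETH dichotomy
for classes closed under subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chamberlin--Courant winners can be found in polynomial time when the profile
is single-crossing on a tree. We ask which median graphs can take the place
of the tree. Call a convex set of vertices terminal if its complement is
connected. On every median graph, and for every misrepresentation function,
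we compute both the utilitarian and the egalitarian rule in time polynomial
in the size of the election and the number of terminal sets. Under the
Exponential Time Hypothesis (ETH) we prove the converse for every class of
median graphs closed under subdivision: on such a class either rule is
polynomial if and only if the number of terminal sets is polynomially
bounded. The lower bound needs only approval misrepresentation functions.
\end{abstract}

\section{Introduction}

Restrictions on preferences were introduced to avoid majority cycles, and
many of them turned out to remove computational obstacles as well. A standard
example is the multi-winner rule of \citet{CC83}. Finding its winners is
NP-hard in general \citep{PRZ08}, but takes polynomial time for profiles that
are single-crossing on a line \citep{SYFE15}, and even for two-crossing ones
\citep{CW22}.

A line describes voters who differ in one parameter. Richer societies are
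described by median graphs, which include trees, grids and products of trees.
The single-crossing property on a median graph still excludes majority cycles
\citep{Demange12}, and every Condorcet domain closed under majority voting
arises in this way \citep{PS19}.

\citet{CPS14} stated that both versions of the Chamberlin--Courant rule
remain polynomial on trees, and in \citet{CPS15} they left the case of median
graphs open. The closest later work is that of \citet{CE21}. They noticed
that the original algorithm for trees may need exponential time, and replaced
it with one that runs in time $O(nmk)$ for $n$ voters, $m$ alternatives and
$k$ seats. For grids they gave a polynomial algorithm whose correctness
depends on a conjecture about the shape of optimal solutions.

In this paper we identify the feature of trees that accounts for
tractability. \citet{CPS14} call a subtree terminal if its complement is a
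subtree too. Extending their term, we call a nonempty proper convex subset of
a median graph $G$ \emph{terminal} if its complement is connected, and write
$N(G)$ for the number of terminal sets. A tree may have exponentially many
convex sets, but only $2(n-1)$ of them are terminal.

Our main result, Theorem~\ref{main}, has two halves. The first is an
algorithm for all median graphs whose running time is polynomial in $n$, $m$
and $N(G)$. It is polynomial on trees (though slower there than the known
algorithm), on all distributive lattices, on products of any number of trees
with boundedly many leaves, and on two-parameter societies in which the range
of one parameter depends on the other. The second half says that, under ETH,
this algorithm already covers every tractable class that is closed under
subdivision. Closure under subdivision means that the scale of any parameter
may be refined. On every such class where $N$ is not polynomially bounded,
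one cannot even decide in polynomial time whether all voters can be given an
approved representative. The same reduction shows, without ETH, that this
question is NP-complete on products of a tree with a path and on planar
median graphs.

The algorithm rests on a property of all Condorcet domains
(Theorem~\ref{cut}): unless the voters share their first choice, there is a
pair of alternatives on which they disagree and on which each voter's opinion
is determined by her first choice. In the special case of grids this supplies
the recursive structure that Constantinescu and Elkind conjectured.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives and $V$ a set of $n\ge 2$ voters. A
profile gives each voter $v$ a linear order $\succ_v$ on $A$. We put
$V_{ab}=\{v\mid a\succ_v b\}$. A \emph{misrepresentation function} is a table
of nonnegative rationals $r(v,a)$ such that $a\succ_v b$ implies
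$r(v,a)\le r(v,b)$. It is an \emph{approval} function if its values lie in
$\{0,1\}$; then $v$ approves $a$ if $r(v,a)=0$.

A \emph{$k$-assignment} is a map $w\colon V\to A$ with at most $k$ values.
Its cost is $\bigoplus_{v}r(v,w(v))$, where $\oplus$ is the sum in the
utilitarian version of the rule and the maximum in the egalitarian version
\citep{BSU13}. The Chamberlin--Courant rule asks for a $k$-assignment of
least cost. We may assume $k\le n$.

Let $G=(V,E)$ be a connected graph with distance $d$. A set of vertices is
\emph{convex} if it contains all shortest paths between its members. A
\emph{halfspace} is a set $H$ such that $H$ and $\overline H=V\setminus H$
are nonempty and convex. The graph is \emph{median} if for any three vertices
there is exactly one vertex, their median, that lies on a shortest path
between each two of them.

\begin{definition}
A profile is \emph{single-crossing on} a median graph $G$ if every set
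$V_{ab}$ is convex in $G$.
\end{definition}

For trees this is the notion of \citet{CPS14}. We regard $G$ as part of the
input. The median of three voters agrees with any two of them wherever those
two agree. Hence a single-crossing profile has no \emph{Condorcet triple},
that is, no three voters who rank some three alternatives as $abc$, $bca$ and
$cab$.

We use three standard properties of median graphs; see \citet{vdV93} and
\citet{BC08}.
\begin{itemize}
\item[(M1)] For an edge $uv$, the set $\{x\mid d(x,u)<d(x,v)\}$ is the unique
halfspace containing $u$ but not $v$. In general, $d(x,y)$ is the number of
halfspaces containing $x$ but not $y$. There are at most $2(n-1)$ halfspaces.
\item[(M2)] Pairwise intersecting convex sets have a common vertex.
\item[(M3)] Every vertex outside a nonempty convex set $R$ lies in a
halfspace disjoint from $R$.
\end{itemize}
Choose a root $o\in V$ and let $\HH_o$ be the set of halfspaces that avoid
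$o$. For $v\in V$ put $\sigma(v)=\{H\in\HH_o\mid v\in H\}$. We identify $v$
with the $0/1$-vector of $\sigma(v)$. Then $d$ is the $\ell_1$-distance and
medians are taken coordinatewise. We also have:
\begin{itemize}
\item[(M4)] If $\mathcal S\subseteq\HH_o$ is pairwise intersecting and closed
under taking supersets in $\HH_o$, then $\mathcal S=\sigma(v)$ for some $v$.
\end{itemize}
Indeed, (M2) applies to the members of $\mathcal S$ together with the
complements of the other members of $\HH_o$.

\begin{definition}
Let $L_H$, $H\in\HH_o$, be positive integers. The \emph{subdivision} $G'$ of
$G$ with these lengths has as vertices the integer vectors $x$ with
$0\le x_H\le L_H$ such that every way of rounding each $x_H/L_H$ up or down
gives a vertex of $G$. Vectors at $\ell_1$-distance 1 are adjacent. A class
of median graphs is \emph{closed under subdivision} if it contains all
subdivisions of its members, up to isomorphism.
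\end{definition}

Thus edges become paths and squares become rectangular grids; the choice of
root is immaterial. Trees, grids, and products of trees are classes closed
under subdivision.

The graph $G'$ is clearly connected. Its vertex set is closed under
coordinatewise medians, since rounding in prescribed directions commutes with
them. Applying $z\mapsto\operatorname{med}(x,y,z)$ to a path from $x$ to
$y\ne x$ shows that $x$ has a neighbour that is $\ell_1$-closer to $y$. So
the distance in $G'$ is the $\ell_1$-distance, $G'$ is median, and the sets
$\{x\mid x_H\ge s\}$ with $1\le s\le L_H$ are halfspaces of $G'$.

\section{Terminal sets and cuts}

\subsection{Terminal sets of a median graph}

\begin{definition}
A convex set $U$ with $\emptyset\ne U\ne V$ is \emph{terminal} if $G-U$ is
connected. The number of terminal sets is $N(G)$. The \emph{branches} of a
nonempty convex set $R$ are the vertex sets of the components of $G-R$. A
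\emph{branch} is a branch of some such $R$.
\end{definition}

The \emph{facets} of a branch $K$ are the inclusion-maximal halfspaces
contained in $K$. They form the vertex set $F(K)$ of the \emph{facet graph}
$\Lambda(K)$, in which two facets are adjacent if they intersect.

\begin{lemma}\label{facets}
Let $K$ be a branch.
\begin{itemize}
\item[(a)] $K$ is the union of its facets. The branches are exactly the
complements of the terminal sets.
\item[(b)] $\Lambda(K)$ is connected.
\item[(c)] Let $o\notin K$, and let $H,H'$ be adjacent facets. Then there are
four vertices that differ only in the coordinates $H$ and $H'$ and lie in no
other facet of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $K$ be a branch of $R$. By (M3), each $v\in K$ lies in a halfspace
disjoint from $R$. This halfspace is connected, so it lies in $K$. Hence $K$
is a union of halfspaces and $\overline K$ is convex. Conversely, the
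complement of a terminal set is its only branch.

(b) Otherwise, since $K$ is connected, some edge $uv$ joins two disjoint
facets $H\ni u$ and $H'\ni v$. By (M1), $H'=\overline H$, so $K=V$, which is
impossible.

(c) Let $\mathcal S$ consist of the members of $\HH_o$ that properly contain
$H$ or $H'$. It includes no facet of $K$. Apply (M4) to
$\mathcal S\cup\mathcal S'$ for the four subsets $\mathcal S'$ of $\{H,H'\}$.
\end{proof}

\begin{example}\label{lattices}
The terminal sets of a tree are the two sides of each edge, so $N=2(n-1)$. In
the covering graph of a distributive lattice every nonempty convex set is an
order interval, so $N\le n^2$. This covers grids of all dimensions. By
\citet{PS19} it also covers the graph of every Condorcet domain that is
closed under majority voting and contains two mutually reversed orders.
\end{example}

\begin{example}\label{columns}
Let the voters be the integer points $(x,y)$ with $1\le x\le s$ and
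$a_x\le y\le b_x$, where the ranges of consecutive columns overlap. One may
think of $x$ as income and $y$ as family size. The induced subgraph of the
grid is median, being glued from paths and ladders along convex paths. It may
have exponentially many convex sets, for instance when it is a comb.

A branch has at most two facets of the form $\{x\le t\}$ or $\{x>t\}$. By
Lemma~\ref{facets}(c), every edge of the facet graph has one of them as an
end. A facet adjacent to $\{x\le t\}$ or $\{x>t\}$ meets column $t$ in a
nonempty proper initial or final segment. By (M2), two halfspaces that meet a
column in such initial segments are nested, and likewise for final segments.
By Lemma~\ref{facets}(b) there are therefore at most six facets, and
$N=O(n^6)$.
\end{example}

For the lower bound we must convert a large value of $N(G)$ into a single
complicated branch. Let $\rho(K)$ be the largest total weight of a
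nonnegative weighting of $F(K)$ in which every clique of $\Lambda(K)$ weighs
at most 1. Let $\rho(G)$ be the maximum of $\rho(K)$ over all branches. The
next proof is an entropy argument in the spirit of Shearer's inequality;
compare the bounds by fractional covers in \citet{AGM13}.

\begin{proposition}\label{count}
For every median graph, $N(G)\le n^{4\rho(G)}$.
\end{proposition}

\begin{proof}
Write $N=N(G)$ and $\rho=\rho(G)$. Say that halfspaces $H,H'$ \emph{cross} if
each of $H,\overline H$ meets each of $H',\overline{H'}$. Adjacent facets
cross. By (M2), a family $Q$ of pairwise crossing halfspaces has
$2^{|Q|}\le n$. If $Q\subseteq\HH_o$, then by (M4) it is the set of minimal
members of some $\sigma(v)$. Any other such family arises from one of these
by complementing some members. So there are at most $n^2$ pairwise crossing
families.

By scaling, for any nonnegative weights on $F(K)$ some clique carries at
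least a fraction $1/\rho$ of the total weight. With unit weights this gives
$|F(K)|\le\rho\log_2 n$.

List all halfspaces as $H_1,H_2,\ldots$ Given a branch $K$, consider the
branches that have the same facets as $K$ among $H_1,\ldots,H_{t-1}$, and let
$p_t(K)$ be the proportion of them that have $H_t$ as a facet. A branch is
determined by its facets, so
\[
\frac1N=\prod_{H_t\in F(K)}p_t(K)\prod_{H_t\notin F(K)}(1-p_t(K)).
\]
Give the facet $H_t$ the weight $\xi_K(H_t)=-\ln p_t(K)$, and let $\eta_K$ be
minus the logarithm of the second product. Then $\ln N=\xi_K(F(K))+\eta_K$.
Let $K$ be a uniformly random branch. As $-(1-p)\ln(1-p)\le p$, we have
\[
\EE\,\eta_K=\sum_t\EE\bigl[-(1-p_t)\ln(1-p_t)\bigr]
\le\sum_t\EE\,p_t=\EE\,|F(K)|\le\rho\log_2 n .
\]

For each $K$ choose a clique $Q_K$ with $\xi_K(Q_K)\ge\xi_K(F(K))/\rho$. Fix
a pairwise crossing family $Q$ and build a random set of halfspaces by going
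through the list. Take $H_t$ for certain if $H_t\in Q$, and otherwise take it
with the probability $p_t$ determined by the earlier choices. Abort if the
choices made agree with no branch. If $Q\subseteq F(K)$, the outcome is
$F(K)$ with probability $\exp(\xi_K(Q))/N$. These probabilities sum to at
most 1. Summing over $Q$ gives $\EE\exp(\xi_K(Q_K))\le n^2$, and so
$\EE\,\xi_K(Q_K)\le2\ln n$ by Jensen's inequality. Altogether,
\[
\ln N\le 2\rho\ln n+\rho\log_2 n\le4\rho\ln n. \qedhere
\]
\end{proof}

\subsection{Every Condorcet domain has a cut}

The \emph{cell} of an alternative is the set of voters who rank it first,
provided this set is nonempty.

\begin{theorem}\label{cut}
Suppose that a profile has no Condorcet triple and has at least two cells.
Then there are alternatives $a,b$ such that $V_{ab}$ and $V_{ba}$ are
nonempty unions of cells.
\end{theorem}

\begin{proof}
Delete the alternatives that nobody ranks first; the cells do not change. We
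need the following form of value restriction \citep{Sen66}.
\begin{quote}
$(*)$ If the orders $eab$ and $eba$ both occur on $\{a,b,e\}$, then
$V_{ea}=V_{eb}$ or $e$ is never last in this triple.
\end{quote}
Suppose not. Then $e$ is sometimes in the middle, say in the order $aeb$. The
order $bae$ cannot occur, because $aeb$ and $eba$ do. So a voter with $e$
last has the order $abe$, and a voter with $b$ first has $bea$. Together with
$eab$ these form a Condorcet triple. This proves $(*)$.

Consider pairs $(S,c)$ with $\emptyset\ne S\subseteq A\setminus\{c\}$ such
that $V_{cx}$ is the same set $H$ for all $x\in S$. An alternative
$e\notin S\cup\{c\}$ \emph{straddles} the pair if both $H$ and $\overline H$
contain a voter who prefers $e$ to all of $S\cup\{c\}$. In that case $(*)$
applies to $\{c,x,e\}$ for every $x\in S$. The pair is \emph{good} if
$V_{ex}=V_{ec}$ for every straddling $e$ and every $x\in S$.

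Good pairs exist. Choose $c\ne b$ with $V_{cb}$ minimal under inclusion, and
let $e$ straddle $(\{b\},c)$. If $e$ were never last in $\{b,c,e\}$, we would
have $V_{ce}\subseteq V_{cb}$. The inclusion would be strict, since the order
$ecb$ occurs. So $V_{eb}=V_{ec}$ by $(*)$.

Take a good pair $(S,c)$ with $|S|$ largest. The cell of $c$ lies in $H$ and
the cells of the members of $S$ lie in $\overline H$. If no alternative
straddles the pair, then no cell meets both sets and we are done. Otherwise
choose a straddling $c'$ for which $H'=V_{c'c}$ is maximal under inclusion,
and put $S'=S\cup\{c\}$. Then $V_{c'y}=H'$ for all $y\in S'$. We show that
$(S',c')$ is good, which contradicts the choice of $(S,c)$.

Let $e$ straddle $(S',c')$ and suppose that $V_{ey}\ne V_{ec'}$ for some
$y\in S'$. By $(*)$, $e$ is never last in $\{c',y,e\}$, so
$V_{c'e}\subseteq H'$. Now let $z$ be any member of $S'$. A voter who ranks
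$z$ first lies in $V_{ze}$ but not in $H'$. Hence $V_{ze}\ne V_{c'e}$, and by
$(*)$ the alternative $e$ is never last in $\{c',z,e\}$. It follows that all
voters of $H'$ prefer $e$ to all of $S'$. Since $H'$ meets both $H$ and
$\overline H$, the alternative $e$ straddles $(S,c)$, and
$V_{ec}\supseteq H'$. This inclusion is strict, because $e$ straddles
$(S',c')$. That contradicts the choice of $c'$.
\end{proof}

We shall apply the theorem repeatedly, cutting $V$ into ever smaller convex
sets. The next lemma records what a cut does to the branches.

\begin{lemma}\label{split}
Let a convex set $R$ meet both $H$ and $\overline H$, where $H$ is a
halfspace. Let $Z$ be the union of the branches of $R$ that meet both $H$ and
$\overline H$. Then the branches of $R\cap H$ are $\overline H\cup Z$ and the
branches of $R$ contained in $H$.
\end{lemma}

\begin{proof}
The listed sets are connected and partition the complement of $R\cap H$. No
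edge joins two branches of $R$. It remains to exclude an edge $uv$ with $u$
in a branch $K\subseteq H$ of $R$ and $v\in\overline H$. Such a $v$ is
outside $K$, so $v\in R$. Take $x\in R\cap H$. By (M1), $u$ lies on a
shortest path from $x$ to $v$. Then $u\in R$, a contradiction.
\end{proof}

\section{Algorithmic aspects of the rule}

We say that $N$ is \emph{polynomially bounded} on a class $\GG$ if there is a
constant $\nu$ such that $N(G)\le |V(G)|^\nu$ for all $G\in\GG$. By
\textsc{Zero Cost} we mean the problem of deciding whether a $k$-assignment
of cost 0 exists, given a median graph, a single-crossing profile on it, an
approval misrepresentation function and $k$. This problem is the same for
both versions of the rule. ETH asserts that, for some $\varepsilon>0$, 3-SAT
with $s$ variables cannot be decided in time $O(2^{\varepsilon s})$.

\begin{theorem}\label{main}
The following hold for both the utilitarian and the egalitarian
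Chamberlin--Courant rule.
\begin{itemize}
\item[(a)] Given a median graph $G$, a profile single-crossing on $G$, a
misrepresentation function and $k$, an optimal $k$-assignment can be found
with $O(N(N+m)n^4)$ arithmetic operations, where $N=N(G)$.
\item[(b)] Assume ETH, and let $\GG$ be a class of median graphs closed under
subdivision. If $N$ is not polynomially bounded on $\GG$, then \textsc{Zero
Cost} has no polynomial-time algorithm on $\GG$.
\end{itemize}
Hence, under ETH, the rule with arbitrary misrepresentation functions is
polynomial on a class closed under subdivision if and only if $N$ is
polynomially bounded on that class.
\end{theorem}

Since (b) concerns cost 0, it also excludes polynomial-time approximation of
the optimal cost within any factor.

\subsection{A winner-determination algorithm}

The subproblems are indexed by $V$, the terminal sets and the branches. For
each such set $X$ and $0\le j\le k$ we compute a number $f_X(j)$. It is
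either $\infty$ or the cost of some assignment of the voters of $X$ to at
most $j$ alternatives. For each branch $K$ and alternative $c$ we compute a
similar number $g_{K,c}(j)$, for which the use of $c$ is not counted. We do
not claim that every entry is optimal. As in \citet{CE21}, an alternative
used in two subproblems may be counted twice, which does no harm.

Put $r(X,c)=\bigoplus_{v\in X}r(v,c)$. Tables $h_1,\ldots,h_p$ of disjoint
sets of voters are combined by
\[
\Bigl(\bigotimes_{t}h_t\Bigr)(j)=\min_{j_1+\cdots+j_p\le j}\
\bigoplus_t h_t(j_t),
\]
the empty combination being 0. We let $f_X(j)$ be the least value offered by
rules 1 and 2 below, or $\infty$ if none is offered.

\begin{enumerate}
\item Let $U',U''$ be disjoint terminal sets such that $G-(U'\cup U'')$ is
nonempty and its components are branches. These components, $U'$ and $U''$
partition $V$. If $\overline X$ is one of the parts, offer
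$(\bigotimes_Y f_Y)(j)$, where $Y$ runs over the other parts.
\item If $X$ is terminal, let $X^\circ$ be the convex hull of the vertices of
$X$ that have a neighbour outside $X$. If $X=V$, let $X^\circ=\{o\}$. In both
cases $X$ is partitioned into $X^\circ$ and the branches $K\subseteq X$ of
$X^\circ$. For every $c\in A$ and $j\ge1$ offer
\[
r(X^\circ,c)\oplus\Bigl(\bigotimes_K g_{K,c}\Bigr)(j-1).
\]
\end{enumerate}
For a branch $K$ and $x\in K$, let $R_x$ be the convex hull of
$\overline K\cup\{x\}$. Then $K$ is partitioned into $R_x\cap K$ and the
branches $K'$ of $R_x$. We set
\begin{equation}\label{grow}
g_{K,c}(j)=\min\Bigl\{f_K(j),\ \min_{x\in K}\Bigl[r(R_x\cap K,c)\oplus
\Bigl(\bigotimes_{K'}g_{K',c}\Bigr)(j)\Bigr]\Bigr\}.
\end{equation}
The tables are filled in order of increasing size of the sets, with $f_K$
before $g_{K,c}$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Every rule joins assignments on the parts of a partition. So each finite
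entry is the cost of an assignment of the stated kind, which can be recovered
by backtracking. We must show that $f_V(k)$ is at most the optimal cost.

Take an optimal $k$-assignment $w$ that gives each voter her favourite member
of $W=w(V)$. By cells we now mean the cells of the profile restricted to $W$.
They are intersections of sets $V_{ab}$, hence convex. Define \emph{regions}
recursively, starting with $V$. If a region $R$ contains at least two cells,
Theorem~\ref{cut}, applied to the voters of $R$ and the alternatives of $W$,
gives a halfspace $H$ such that $R\cap H$ and $R\cap\overline H$ are nonempty
unions of cells. These two convex sets are the \emph{children} of $R$, and
are regions too. The regions without children are the cells.

Call a branch \emph{relevant} if it is a branch of a region. Cells are
connected, so a relevant branch and its complement are unions of cells. For a
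union of cells $X$ let $\kappa(X)$ be the number of its cells. For any $X$
let $\Phi(X)=\bigoplus_{v\in X}r(v,w(v))$. We prove by induction on $|X|$
that
\begin{equation}\label{claim}
f_X(\kappa(X))\le\Phi(X)
\end{equation}
whenever $X$ is $V$, a relevant branch, or the complement of one. As $f_V$ is
nonincreasing and $\kappa(V)\le k$, this is enough.

\emph{Case 1: $X=V$, or $\overline X$ is a branch of a cell $C$.} If $X=V$,
let $C$ be the cell containing $o$. Let $c$ be the representative of $C$. We
have $X^\circ\subseteq C$, because $C$ is convex and contains all outside
neighbours of its branches. Let $\KK$ be the set of branches of $C$ contained
in $X$. They partition $X\setminus C$, and \eqref{claim} holds for each of
them by induction.

Call a branch $K\subseteq X$ \emph{compatible} if every member of $\KK$ is
contained in $K$ or disjoint from it. We show by induction on $|K|$ that
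\begin{equation}\label{gclaim}
g_{K,c}(\kappa(K\setminus C))\le\Phi(K)
\end{equation}
for compatible $K$. If $K\cap C=\emptyset$, then $K$ is a connected union of
members of $\KK$. So $K\in\KK$, and the first term of \eqref{grow} suffices.
Otherwise take $x\in K\cap C$. If $K^*\in\KK$ lies in $K$, then
$\overline{K^*}$ is convex and contains $\overline K\cup\{x\}$. So $K^*$ is
disjoint from $R_x$ and, being connected, lies in one branch of $R_x$. Hence
$R_x\cap K\subseteq C$, and the branches of $R_x$ are compatible and smaller
than $K$. The second term of \eqref{grow} now gives \eqref{gclaim}.

The branches of $X^\circ$ inside $X$ are compatible, since
$X^\circ\subseteq C$. So rule 2 and \eqref{gclaim} give \eqref{claim}.

\emph{Case 2: $\overline X$ is a relevant branch, but not a branch of a
cell.} Let $R$ be a minimal region of which $\overline X$ is a branch. Let
$R\cap H$ and $R\cap\overline H$ be its children, and let $Z$ be as in
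Lemma~\ref{split}. By that lemma,
\begin{equation}\label{parts}
U'=H\setminus Z\quad\text{and}\quad U''=\overline H\setminus Z
\end{equation}
are complements of relevant branches. The components of $Z$ are relevant
branches. By minimality of $R$ and the same lemma, $\overline X$ meets both
$H$ and $\overline H$, so it is one of these components. Rule 1 and the
induction hypothesis give \eqref{claim}.

\emph{Case 3: $X$ is a relevant branch.} Take a maximal region of which $X$
is a branch. It is not $V$, so it is a child $R\cap H$ of a region $R$. By
Lemma~\ref{split}, $X=\overline H\cup Z$, which is the complement of the set
$U'$ in \eqref{parts}. If $Z\ne\emptyset$, rule 1 and the induction
hypothesis apply again. If $Z=\emptyset$, then $\overline X=H$ is a branch of
the other child, and $X$ is covered by Case 1 or Case 2. This proves
\eqref{claim}.

It remains to list the branches and count operations. Start with the branches
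of all single vertices. For each listed $K$ and each $x\in K$, add the
branches of $R_x$. Every branch $K^*$ is reached. Indeed, it lies in a branch
of any vertex outside it. Moreover, if $K^*\subsetneq K$ and
$x\in K\setminus K^*$, then $K^*$ lies in a branch of $R_x$, which is smaller
than $K$.

The halfspaces can be found in time $O(n^3)$. By (M3), a convex hull and its
branches then take time $O(n^2)$, so the list takes time $O(Nn^3)$. Rule 1
needs at most $N^2n$ combinations of tables, rule 2 at most $(N+1)m$, and
\eqref{grow} at most $Nmn$. Each combination takes $O(nk^2)=O(n^3)$
operations. The bound follows.
\end{proof}

\subsection{The lower bound}

Fix a branch $K$ with at least two facets, a root $o\notin K$, and write
$I=F(K)$. We turn each facet into a long scale on which a committee stores a
number. Adjacent facets will be able to compare their numbers.

Consider a list of alternatives $c_1,\ldots,c_m$, each with a \emph{type} in
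$I$. Let $L_i\ge1$ be the number of alternatives of type $i$. A
\emph{request} is a nonempty set obtained as follows. Choose a position
$\theta$ and two types $i,j$ adjacent in $\Lambda(K)$. Among
$c_1,\ldots,c_\theta$, take a final segment of the alternatives of type $i$
together with a final segment of those of type $j$. One of the segments may
be empty.

\begin{lemma}\label{realize}
Let $G'$ be the subdivision with length $L_i$ for $i\in I$ and length 1
elsewhere. Its number of vertices is
\[
n'\le n\max_Q\prod_{i\in Q}L_i,
\]
where $Q$ runs over the cliques of $\Lambda(K)$. For any family of requests
there are a single-crossing profile on $G'$ and an approval misrepresentation
function such that a set of alternatives contains an approved alternative of
every voter if and only if it meets every request in the family.
\end{lemma}

\begin{proof}
A vertex of $G'$ is determined by its upward rounding and the values of its
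positive coordinates in $I$. The corresponding facets share a vertex, so they
form a clique. This gives the bound.

Call an alternative of type $i$ \emph{active} for the voter $x$ if it is
among the last $x_i$ alternatives of type $i$. The voter ranks her active
alternatives first, in the order of the list, and then the others in the
reverse order. If $p<p'$, she prefers $c_p$ to $c_{p'}$ exactly when $c_p$ is
active for her. This condition defines a halfspace $\{x\mid x_i\ge s\}$, so
the profile is single-crossing.

Take a request with data $\theta,i,j$. Let $x_i$ be the number of
alternatives of type $i$ that belong to the request or come after position
$\theta$, and define $x_j$ likewise. Give all other coordinates the values
they have on the four vertices of Lemma~\ref{facets}(c). Then $x$ is a vertex
of $G'$ whose other coordinates in $I$ vanish. So the request is an initial
segment of her ranking, and we attach it to her. The requests attached to one
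voter are nested. Let her approve the smallest of them, or everything if
there are none.
\end{proof}

These rankings are of the caterpillar group-separable kind; hardness of the
rule for group-separable profiles is due to \citet{FKO22}. The difficulty
here is that the graph is prescribed up to subdivision.

We reduce from \textsc{One-in-Three SAT} \citep{Schaefer78}. An instance has
$q$ clauses of three literals each, and is \emph{solvable} if some truth
assignment makes exactly one literal of each clause true. An ordinary clause
$x\vee y\vee z$ is simulated by the three clauses $(\neg x,a,b)$, $(b,y,c)$,
$(c,d,\neg z)$ with new variables $a,b,c,d$. By the sparsification lemma
\citep{IPZ01}, ETH therefore gives a $\delta>0$ such that solvability cannot
be decided in time $O(2^{\delta q})$.

Let $T$ be a spanning tree of $\Lambda(K)$. Call the members of one of its
colour classes \emph{registers}, and those of the other \emph{switches}.
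Suppose that the registers are divided into two groups $I^+$ and $I^-$.
Suppose also that each register $i$ has an interval $J_i$ of integers,
possibly empty, and that the intervals of each group partition
$\{1,\ldots,q\}$. Put $M_i=4^{|J_i|}$ for registers and $M_i=1$ for switches.

\begin{lemma}\label{reduce}
Given these data and an instance with $q$ clauses, one can construct a list
of $m$ alternatives with $1\le L_i\le19q|I|M_i$, a family of $O(m)$ requests
and a number $k$ such that the instance is solvable if and only if some set
of at most $k$ alternatives meets all the requests.
\end{lemma}

\begin{proof}
\emph{Inequalities.} We use the digit encoding familiar from the hardness of
\textsc{Subset Sum}. Given a truth assignment, let $t_s\in\{0,1,2,3\}$ be the
number of true literals in clause $s$. Consider the conditions
\begin{align*}
\sum_{s\in J_i}4^{s-\min J_i}\,t_s&\ge (M_i-1)/3 &&(i\in I^+),\\
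\sum_{s\in J_i}4^{s-\min J_i}\,(3-t_s)&\ge 2(M_i-1)/3 &&(i\in I^-).
\end{align*}
They hold if all $t_s=1$. Conversely, the first group implies
$\sum_s4^st_s\ge\sum_s4^s$, and the second implies the opposite inequality.
Uniqueness of base-4 expansions then gives $t_s=1$ for all $s$. Since $3-t_s$
counts the true negations of the literals of clause $s$, the condition of
register $i$ has the form
\begin{equation}\label{ineq}
\sum_{\ell\text{ true}}\mu_i(\ell)\ge b_i .
\end{equation}
Here $\ell$ runs over literals, the $\mu_i(\ell)$ are nonnegative integers
whose sum over all literals is $M_i-1$, and $b_i\le M_i-1$.

\emph{Blocks.} We build the list from left to right. It will be partitioned
into \emph{blocks}, each consisting of alternatives that are consecutive
within their type. Every block is a request in our family, and $k$ is the
number of blocks. So a set of at most $k$ alternatives that meets all requests
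selects exactly one alternative from each block. We consider only such sets,
and write $[e]=1$ if $e$ is selected and $[e]=0$ otherwise.

A switch $j$ has a block $\{e_j(z),e_j(\neg z)\}$ for every variable $z$. Its
selections thus define a truth assignment. A block $B$ of a register is
contiguous in the list, and its members are labelled $0,1,\ldots$ in list
order. The \emph{value} of $B$ is the selected label. We write $B_{>\alpha}$
and $B_{\le\alpha}$ for the members with labels in the indicated range. The
list begins with a one-element block, of value 0, for every register.

\emph{Steps.} Let $B$ be the latest block of register $i$, and let $e$ be the
latest alternative of an adjacent switch. Let $D\ge1$, $\mu\ge0$ and
$u\ge-\mu$ be integers. The \emph{step} $(D,u,\mu,e)$ appends a block $B'$ of
type $i$ with labels $0,\ldots,D-1$. For every label $\alpha$ of $B$ it adds
the two sets
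\[
B_{>\alpha}\cup B'_{\le\alpha+u+\mu}
\qquad\text{and}\qquad
B_{>\alpha}\cup B'_{\le\alpha+u}\cup\{e\}.
\]
Both are requests: take for $\theta$ the position of the last member of $B'$
in the set, or the position just before $B'$ if there is none. If $y$ and
$y'$ are the values of $B$ and $B'$, then all these requests are met if and
only if
\begin{equation}\label{step}
y'\le y+u+\mu[e].
\end{equation}
Necessity follows from $\alpha=y$. For sufficiency, the requests with
$\alpha<y$ are met in $B$, and the others are met because of \eqref{step}.

\emph{The list.} Root $T$ at a switch. For each variable $z$ in turn we
perform two \emph{phases}. A phase begins with every switch appending one
alternative. A switch $j$ whose depth is divisible by 4 appends $e_j(z)$ in
the first phase and $e_j(\neg z)$ in the second. The other switches use the
opposite order. Then the registers act one after another. Let register $i$
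have parent $j$, and let $e_j(\ell)$ be the alternative that $j$ has just
appended. Each child $j'$ of $i$ has just appended $e_{j'}(\neg\ell)$. For
each child $j'$ the register performs a \emph{test}, consisting of the two
steps
\[
(2M_i,\,0,\,M_i,\,e_j(\ell))\qquad\text{and}\qquad
(M_i,\,-M_i,\,M_i,\,e_{j'}(\neg\ell)).
\]
It then performs the \emph{addition} step
$(M_i,\,0,\,\mu_i(\ell),\,e_j(\ell))$. After the last phase we add, for each
register $i$, the request formed by the members of its last block with label
at least $b_i$.

There are at most $6q$ phases, and in each of them type $i$ receives at most
$3|I|M_i$ alternatives. This gives the bound on $L_i$. The number of requests
is $O(m)$.

\emph{Correctness.} Suppose that all requests are met. Let $y$ and $y''$ be
the values before and after a test. By \eqref{step},
\begin{equation}\label{test}
0\le y''\le y+M_i\bigl([e_j(\ell)]+[e_{j'}(\neg\ell)]-1\bigr).
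\end{equation}
As $y<M_i$, at least one of $e_j(\ell)$ and $e_{j'}(\neg\ell)$ is selected.
By the other phase of the same variable, so is at least one of
$e_j(\neg\ell)$ and $e_{j'}(\ell)$. Thus $j$ and $j'$ select the same
literal. Since $T$ is connected, all switches define the same truth
assignment. Now \eqref{test} says that a test never increases the value. An
addition step increases it by at most $\mu_i(\ell)$, and only if $\ell$ is
true. The final value is at least $b_i$, so \eqref{ineq} holds for every
register, and the instance is solvable.

Conversely, given a solution, let every switch select the true literals, and
choose all values so that \eqref{step} holds with equality. Then tests leave
the value unchanged. The values in the middle of a test lie between 0 and
$2M_i-1$, and all others lie between 0 and $M_i-1$, so the required labels
exist. The final values are at least $b_i$ by \eqref{ineq}. Hence all
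requests are met.
\end{proof}

The constructions of Lemmas~\ref{realize} and~\ref{reduce} are explicit.
Together they take time $O((n'+m)^\beta)$ for an absolute constant
$\beta\ge1$. We can now prove a quantitative form of Theorem~\ref{main}(b)
that concerns one graph at a time. Choosing sizes according to an optimal
fractional weighting is a device known from the study of joins \citep{AGM13}.

\begin{proposition}\label{exponent}
Assume ETH. There is a constant $C$ with the following property. If $G$ is a
median graph on $n$ vertices, $\gamma\ge1$, and \textsc{Zero Cost} can be
decided on the subdivisions of $G$ in time $O((n'+m)^\gamma)$, where $n'$ is
the number of voters, then $N(G)\le n^{C\gamma}$.
\end{proposition}

\begin{proof}
Put $\rho=\rho(G)$. If $\rho<4$, then $N(G)\le n^{16}$ by
Proposition~\ref{count}. So let $\rho\ge4$. Take a branch $K$ and weights
$\xi_i\ge0$ on $I=F(K)$, of total $\rho$, such that every clique weighs at
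most 1. In particular, $\xi_i\le1$.

By Lemma~\ref{facets}(b), $\Lambda(K)$ has a spanning tree. Let the registers
be its heavier colour class. Divide them greedily into two groups whose
weights differ by at most 1. Each group weighs at least
$\rho/4-1/2\ge\rho/8$. So for every $q$ we can choose the intervals with
$|J_i|\le\lceil8q\xi_i/\rho\rceil$. For every clique $Q$, Lemma~\ref{reduce}
then gives
\[
\prod_{i\in Q}L_i\le\prod_{i\in Q}76q|I|\cdot4^{8q\xi_i/\rho}
\le(76q|I|)^{|I|}\,2^{16q/\rho}.
\]
The graph $G$ is fixed. Thus Lemmas~\ref{realize} and~\ref{reduce} turn an
instance with $q$ clauses into an equivalent instance of \textsc{Zero Cost}
on a subdivision of $G$, with $n'+m\le q^{O(1)}2^{16q/\rho}$. Solvability can
therefore be decided in time $q^{O(1)}2^{16\beta\gamma q/\rho}$. This forces
$16\beta\gamma/\rho\ge\delta$. By Proposition~\ref{count} we may take
$C=\max\{16,\,64\beta/\delta\}$.
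\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
A polynomial algorithm on $\GG$ runs in time $O((n'+m)^\gamma)$, with one and
the same $\gamma$, on the subdivisions of every $G\in\GG$. By
Proposition~\ref{exponent}, $N$ is then polynomially bounded on $\GG$.
\end{proof}

\subsection{Products of trees and planar graphs}

On a single tree the number of leaves does not matter. It becomes decisive as
soon as the voters differ in a second parameter.

\begin{corollary}
Let $\GG$ be a class, closed under subdivision, of Cartesian products of two
or more trees, each tree having at least one edge. If the number of leaves of
the factors is bounded, both versions of the rule are polynomial on $\GG$.
Otherwise, under ETH, neither is.
\end{corollary}

\begin{proof}
A nonempty convex set of a product is a product of subtrees. In a tree with
at most $\lambda$ leaves, each subtree is the convex hull of at most
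$\lambda$ vertices. So $N\le n^\lambda$ if all factors have at most $\lambda$
leaves.

Now let $T\times G_0\in\GG$, where $T$ has $\lambda\ge3$ leaves and $G_0$ is
the product of the other factors. Replace each leaf edge of $T$ by a path of
length $L$. The new product lies in $\GG$ and has $O(L)$ vertices. For a
halfspace $H$ of $G_0$ and any subtree $S$ of the new tree, the set
$S\times H$ is terminal. So $N\ge L^\lambda$. If $\lambda$ is unbounded, $N$
is not polynomially bounded on $\GG$. Apply Theorem~\ref{main}.
\end{proof}

\begin{corollary}
\textsc{Zero Cost} is NP-complete on products of a tree with a path, and on
planar median graphs.
\end{corollary}

\begin{proof}
Membership in NP is clear. Take an instance with $q$ clauses. First let $G$
be the product of an edge and a star with $2q$ leaves, let $o$ be one of its
two central vertices, and let $K=V\setminus\{o\}$. Then $\Lambda(K)$ is a
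star with $2q$ leaves, and every subdivision of $G$ is a product of a tree
with a path.

Next let $G$ consist of a vertex $o$, its neighbours $u_1,\ldots,u_{4q}$, and
one further common neighbour of each pair $u_s,u_{s+1}$. For
$K=V\setminus\{o\}$ the graph $\Lambda(K)$ is a path on $4q$ vertices, and
every subdivision of $G$ is planar.

In both cases we can take $2q$ registers, with $|J_i|=1$ for each. Cliques
have at most two members, so Lemmas~\ref{realize} and~\ref{reduce} give a
polynomial reduction from \textsc{One-in-Three SAT}.
\end{proof}

\section{Conclusion}

The tractability of the Chamberlin--Courant rule on trees extends to every
class of median graphs with polynomially many terminal sets. Under ETH it
extends to no other class closed under subdivision, and the boundary is the
same for the utilitarian and the egalitarian version.

Two questions remain. First, closure under subdivision cannot simply be
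dropped from Theorem~\ref{main}(b). The product of an edge and a star has
exponentially many terminal sets. Yet once the representatives of its two
central voters are guessed, every other cell lies within the pair of voters
at one leaf, and the seats can be distributed among the leaves by dynamic
programming. We do not have a classification of arbitrary classes. Second,
our lower bound uses approval functions with thresholds that depend on the
voter. We do not know whether the boundary is the same for the Borda
misrepresentation function.

\end{document}
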